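# A complexity dichotomy for regular semialgebraic consumer models: Application to the energy-efficiency and pricing problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing a power budget among consumers with S-shaped utilities is NP-hard in general, yet Zhang, Lasaulce, Wang, Saludjian and Poor solved the problem for one prospect-theoretic family. We determine which families allow this, among all *regular* ones. These are the semialgebraic families of sigmoidal or multi-stage utilities, with parameters in a compact box, whose jumps in demand are nondegenerate. For each fixed regular family, either the optimum can be computed to $L$ bits in time polynomial in $L$ and the input length, or doing so is NP-hard. A decidable geometric criterion separates the two cases.

For smooth sigmoidal families, the criterion is governed by a consumer's peak energy-efficiency. With one parameter, the problem is polynomial if all critical points of this efficiency are nondegenerate. It is NP-hard if there is a degenerate one at which the efficient load has nonzero derivative. With several parameters, it is NP-hard whenever efficiency and efficient load vary independently. In particular, adding individual loss aversion or individual priorities to the model of Zhang et al. makes it NP-hard.

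## 1. Introduction

Price-based demand response rests on an allocation problem: a provider divides power among consumers so as to maximize their total utility, net of the cost of supply. With concave utilities this is a convex program, and its multiplier is the optimal price [2]. Many loads, however, are of little use below some level of power. Their utilities are sigmoidal, or have several stages, and the provider must then also decide whom to serve.

Maximizing a sum of sigmoidal functions is NP-hard [3, 4]. Hardness can persist when the functions come from a family fixed in advance [5]. Much of the literature is therefore devoted to approximation, by dynamic programming, branch and bound, or convex relaxation [3, 4, 6, 7, 8]. Exact algorithms are known for special structures, such as identical S-curves [4, 9] or symmetric convex costs with suitably ordered operating intervals [10].

Zhang et al. [1] found a tractable family in which consumers are not identical. They share a prospect-theoretic value function but have individual reference points. Under a lower bound on loss aversion, [1] gives the optimum in closed form. It also gives a two-block tariff, with individual thresholds, that induces the optimal load for all consumers but at most one. Individual behavioral parameters, priorities and multi-stage utilities are left as future work.

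These extensions are instances of one question: **which consumer models can be optimized exactly?** To our knowledge, no classification was known. The answer below turns on a single effect. When $n$ consumers operate on curved parts of their utilities, they can absorb a load mismatch $t$ at a total cost of order $t^2/n$. A subset-sum problem can therefore be encoded only if consumers whose loads differ by $t$ can have net gains that differ by much less than $t^2$. In regular models, this turns out to be the only source of hardness.

The main **contributions** are the following.

1. Every regular model (Properties I–III below) is either polynomially solvable or NP-hard, and one can decide which (Theorem 3.4). The numbers of parameters and stages are arbitrary but fixed.
2. For smooth regular models, explicit tests in terms of energy-efficiency are derived (Theorem 4.1). One individual trait is generically tractable. Two traits that move efficiency and load independently are not.
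3. For smooth sigmoidal models with one trait, a common two-block tariff is exactly optimal once the load is large (Proposition 4.2). This requires efficiency to have no critical point and saturation to be distant.
4. For the utilities of [1] with a fixed rational exponent, every choice of independently varying traits among reference point, loss aversion and priority is classified (Corollary 5.1).

Section 2 describes the models, and Section 3 presents the dichotomy. Section 4 treats energy-efficiency and pricing, and Section 5 gives examples. Proofs are in the Appendix.

## 2. System model

One provider serves $K$ consumers. Consumer $i$ has a type $\theta_i$ in a compact rational box $\Theta\subset\mathbb R^d$ with nonempty interior. The coordinates of a type are called *traits*. A load $x\in[0,\bar x]$, with $\bar x$ rational, gives utility $U_i(x)=U(x;\theta_i)$. The function $U$ is the *model*. It is **regular** if it has the following three properties.

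*Property I (algebraic form).* $U$ is continuous in $(x,\theta)$, nondecreasing in $x$, and $U(0;\theta)=0$. It is semialgebraic: its graph is a Boolean combination of polynomial inequalities with rational coefficients.

This allows piecewise polynomials, rational functions and rational powers.

*Property II (stages).* There are continuous functions $E_1>\dots>E_M>0$ and $a_j<b_j$ on $\Theta$ such that, for $p\ge0$, the function $U(x;\theta)-px$ has a unique maximizer unless $p=E_j(\theta)$ for some $j$. In that case its maximizers are exactly $a_j(\theta)$ and $b_j(\theta)$.

Demand thus jumps by $w_j=b_j-a_j$ as the price falls through $E_j$.

*Property III (curvature).* There are $\rho>0$ and $\kappa\ge1$ such that, for each $e\in\{a_j,b_j\}$ and every $\theta$, the *window* $[e(\theta)-\rho,e(\theta)+\rho]$ lies in $(0,\bar x)$, and on it
$$-\kappa\le U_{xx}\le-1/\kappa .$$
One exception is allowed, called a *zero start*: $a_1\equiv0$, and $U$ is convex on the window $[0,\rho]$.

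We shrink $\rho$ so that it is rational and $w_j>2\rho$.

A regular model with $M=1$ and a zero start is called *sigmoidal*. In that case
$$E(\theta)=\max_{x>0}\frac{U(x;\theta)}{x}$$
is the individual energy-efficiency studied in [1], and $w(\theta)$ is the *efficient load* at which it is attained.

Put $b_0=0$ and $a_{M+1}=\bar x$, and let $\widehat U$ be the concave envelope of $U$ in $x$. Every positive load maximizes $\widehat U-px$ for some $p\ge0$, and these maximizers form the convex hull of the maximizers of $U-px$. Hence $U$ equals $\widehat U$ and is strictly concave on each interval $[b_s,a_{s+1}]$. By Property III it is strictly concave on each *stage*
$$I_s(\theta)=[b_s-\rho,\ a_{s+1}+\rho]\cap[0,\bar x],\qquad s=0,\dots,M,$$
where, for a zero start, we set $I_0=\{0\}$ instead.

## 3. Sum-utility maximization problem

Fix a regular model. An instance consists of rational types, a rational budget $\chi\ge0$, and a cost $f_c(X)=\mu X^2+\nu X$ with rational $\mu,\nu\ge0$. The problem is
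$$
\max_{x\in[0,\bar x]^K}\ \sum_{i=1}^K U_i(x_i)-f_c\Big(\sum_{i=1}^Kx_i\Big)
\quad\text{s.t.}\quad \sum_{i=1}^Kx_i\le\chi. \tag{OP-G}
$$
It includes sum-utility maximization ($f_c=0$) and social welfare maximization ($\chi=K\bar x$).

Optimal loads are usually irrational. To *solve* OP-G therefore means to return, for a given $L$, a feasible rational allocation whose value is within $2^{-L}$ of the optimum. *Polynomial time* means polynomial in $L$ and the input length. All constants, including the degrees of polynomial bounds, may depend on the model.

### 3.1. Jumps, gains and plateaus

For $p$ near $E_j(\theta)$, let $F(x)=U(x;\theta)-px$. Let $a_j^p$ and $b_j^p$ maximize $F$ on the windows of $a_j$ and $b_j$. The *jump* and the *gain* of moving from the first to the second are
$$z_j(p,\theta)=b_j^p-a_j^p,\qquad g_j(p,\theta)=F(b_j^p)-F(a_j^p).$$

**Lemma 3.1.** *There are constants $\delta,c>0$ such that the following holds whenever $|p-E_j(\theta)|\le\delta$. The points $a_j^p,b_j^p$ are unique and lie within $\kappa|p-E_j|\le\rho/2$ of $a_j,b_j$. Moreover,*
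$$\rho\le z_j\le\bar x,\qquad g_j(p,\theta)=\int_p^{E_j(\theta)}z_j(q,\theta)\,dq, \tag{1}$$
*and, for every $x\in[0,\bar x]$,*
$$F(x)\le\max\big\{F(a_j^p)-c(x-a_j^p)^2,\ F(b_j^p)-c(x-b_j^p)^2\big\}. \tag{2}$$
*With a zero start, $F(x)\le-cx$ on $[0,\rho]$ for every $p\ge E_1(\theta)-\delta$.*

*Proof.* See Appendix A.1.

We take $\delta$ rational, with $2\delta$ smaller than every value of $E_M$ and of $E_j-E_{j+1}$. For $0<\eta\le\delta$, the jumps and gains of nearly indifferent types form the planar set
$$\Gamma_j(p,\eta)=\big\{(z_j(p,\theta),g_j(p,\theta)):\ \theta\in\Theta,\ |E_j(\theta)-p|\le\eta\big\}.$$

**Definition.** An *$\eta$-plateau* consists of an index $j$, a price $p$, a level $\sigma$, and a closed interval $J$ of length $\ell>0$, such that for every $z\in J$ there is a point $(z,g)\in\Gamma_j(p,\eta)$ with
$$|g-\sigma|\le\eta\,\ell^2 .$$
The model is **flat** if it has an $\eta$-plateau for every $\eta\in(0,\delta]$.

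For a model that is not flat, OP-G splits into a discrete and a continuous subproblem.

### 3.2. Subproblem A: choosing the stages

A *pattern* consists of a set $Q$ of exceptional consumers and a stage $s(i)$ for each $i\notin Q$. An allocation *follows* it if $x_i\in I_{s(i)}(\theta_i)$ for all $i\notin Q$.

**Proposition 3.2.** *Suppose a regular model is not flat. There is a constant $N$ such that, from the types alone, one can compute in polynomial time a list of patterns with $|Q|\le N$ and the following property. For every budget and cost, some optimal allocation follows a pattern on the list.*

*Proof.* See Appendix A.2.

### 3.3. Subproblem B: choosing the loads

Exceptional consumers may operate on convex parts of their utilities, so fixing a pattern does not make the problem concave. In addition, the total demand of the others can have algebraic degree exponential in $K$. The next result handles both difficulties.

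**Proposition 3.3.** *Fix a regular model and $N$. Given an instance, an integer $L$ and a pattern with $|Q|\le N$, one can compute in polynomial time a feasible allocation whose value is at least that of every feasible allocation following the pattern, minus $2^{-L}$.*

*Proof.* See Appendix A.3.

### 3.4. Complexity of OP-G

**Theorem 3.4 (dichotomy).** *Fix a regular model.*

1. *If it is not flat, OP-G can be solved in polynomial time.*
2. *If it is flat, solving OP-G is NP-hard. This holds already for $f_c=0$, and also for $\chi=K\bar x$. Under the exponential time hypothesis, no algorithm runs in time $2^{o(K+L)}$ times a polynomial in the input length.*
3. *Flatness can be decided from a formula defining the model.*

*Proof.* Part 1 follows by applying Proposition 3.3 to every pattern of Proposition 3.2 and comparing the results, with a few extra bits of accuracy. For parts 2 and 3, see Appendix A.4.

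## 4. Application to the energy-efficiency and pricing problems

Call a regular model *smooth* if $U$ is $C^\infty$ in $(x,\theta)$ on all windows other than that of a zero start. By the implicit function theorem, $E_j$, $w_j$, $z_j$ and $g_j$ are then smooth.

### 4.1. Energy-efficiency as a test of tractability

**Theorem 4.1.** *Consider a smooth regular model.*

1. *If $d=1$ and $E_j''\ne0$ at every zero of $E_j'$, for every $j$, then OP-G is polynomially solvable.*
2. *If $d=1$ and $E_j'=E_j''=0\ne w_j'$ at some type, for some $j$, then OP-G is NP-hard.*
3. *If some map $\theta\mapsto(w_j,E_j)$ has rank two at some type, then OP-G is NP-hard.*
4. *Suppose the model is sigmoidal and not flat, and $\nabla E(\theta_0)\ne0$ at an interior type. Then, for $(x,\theta)$ near $(w(\theta_0),\theta_0)$, the utility depends on $\theta$ only through $E(\theta)$.*

*Proof.* See Appendix A.5.

Suppose $\mathrm P\ne\mathrm{NP}$ and there is one trait, with $E_j'$ and $w_j'$ having no common zero. Then parts 1 and 2 say that the problem is polynomial **exactly when every $E_j$ is a Morse function**.

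This condition is generic. Adding $\varepsilon(\theta-\min\Theta)x$ to $U$ adds $\varepsilon$ to each $E_j'$. The new model satisfies part 1 unless $-\varepsilon$ is a critical value of some $E_j'$, which excludes only finitely many rational $\varepsilon>0$.

Part 4 is a converse. Away from critical points of the efficiency, a tractable sigmoidal model has only one effective trait near the efficient load.

### 4.2. A common two-block tariff

When the efficiency has no critical point, the exchange argument behind Proposition 3.2 also produces prices.

**Proposition 4.2.** *Consider a sigmoidal model with one trait that is $C^\infty$ on $\{x\ge w(\theta)-\rho\}$. Assume that $E'$ never vanishes and that $U_x(\bar x;\theta)<\min_\Theta E$ for all $\theta$. There is a constant $\chi_0$ with the following property. If an instance has an optimal total load of at least $\chi_0$, then there are an optimal allocation $x$ and a tariff with nonnegative rates,*
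$$T(y)=py+\sigma\min\{y/\rho,1\},$$
*such that $x_i$ maximizes $U_i-T$ for every consumer $i$.*

*Proof.* See Appendix A.6.

The threshold $\rho$ is the same for all consumers, and no consumer is excepted. Indifferent consumers are assumed to follow the provider's recommendation. The rates are inclining if $\sigma<0$ and declining if $\sigma>0$.

## 5. Examples

### 5.1. Prospect-theoretic consumers

Fix a rational $\alpha\in(0,1)$. Consider the utility of [1] with reference point $r>0$ and loss aversion $\lambda\ge1$, multiplied by a priority $\omega>0$:
$$U(x)=\omega\big[\lambda r^\alpha-\lambda(r-x)_+^\alpha+(x-r)_+^\alpha\big].$$
Each of $r,\lambda,\omega$ is either a common rational constant or an individual trait ranging over a compact interval. Take $\bar x>2\max r$.

**Corollary 5.1.** *If exactly one of $r,\lambda,\omega$ is individual, OP-G is polynomially solvable. If at least two are individual, it is NP-hard, however short their intervals are.*

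*Proof.* The utility is strictly convex below $r$ and strictly concave above it. The tangency condition $wU_x(w)=U(w)$ gives
$$w=r(1+y),\qquad E=\omega\alpha(ry)^{\alpha-1},\qquad \lambda=\alpha y^{\alpha-1}-(1-\alpha)y^\alpha .$$
The last equation defines a smooth function $y(\lambda)\in(0,1)$ with negative derivative. The model is therefore smooth and sigmoidal. The Jacobian of $(\log w,\log E)$ with respect to $(\log r,\log y,\log\omega)$ is
$$\begin{pmatrix}1&y/(1+y)&0\\ \alpha-1&\alpha-1&1\end{pmatrix}.$$
Its second row has no zero entry, and its three $2\times2$ minors are nonzero. Apply parts 1 and 3 of Theorem 4.1. ∎

### 5.2. Models near the boundary

*Monotone efficiency is neither necessary nor sufficient.* Fix $\lambda$, let $r\in[\frac12,\frac32]$, and tie the priority to the reference point by $\omega=r^{1-\alpha}(1+(r-1)^k)$ for a positive integer $k$. Then $w$ is proportional to $r$, and $E$ is proportional to $1+(r-1)^k$. For $k=2$ the efficiency is not monotone, yet the problem is polynomial. For $k=3$ the efficiency is strictly increasing, yet the problem is NP-hard.

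*Efficiency and efficient load do not always decide the question.* On $[0,\frac{11}{10}]$, let
$$U=x-x(x-1)^2\big(\theta_1+\theta_2(x-1)\big),$$
with $\theta$ in a small box around $(\frac12,0)$. This model is smooth and sigmoidal, and every type has $E=w=1$. By the envelope theorem, for $p\ne1$ near $1$ the vector $\nabla_\theta g$ is a nonzero multiple of $(1,b^p-1)$. Its direction turns with $p$, which violates condition (7) of Appendix A.5. The model is therefore flat, and the problem is NP-hard.

## 6. Conclusion

Regular consumer models fall into two classes, separated by the existence of plateaus. On compact ranges, the model of [1] is tractable because it has one trait and its energy-efficiency has no critical point. Tractability survives very different shapes and any fixed number of stages. It is lost when loss aversion or priority becomes a second independent trait.

The classification does not cover kinks at the loads between which demand jumps, three-way ties, transcendental utilities, or loads coupled across time slots. The degree of our polynomial bound depends on the model, and whether this dependence is necessary remains open.

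## Appendix

We use the following standard facts [11, 12, 13]. All semialgebraic objects are defined over $\mathbb Q$.

- **(F1)** Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic, and first-order sentences are decidable. Semialgebraic sets admit finite cylindrical cell decompositions and semialgebraic selections. Semialgebraic functions of one variable are piecewise monotone.
- **(F2)** A continuous semialgebraic function on a compact set is Hölder continuous. A positive semialgebraic function of $\eta$ is at least a fixed power of $\eta$ for small $\eta>0$.
- **(F3)** With a fixed number of variables, quantifier elimination, root isolation, and computing a point of a semialgebraic set to $L$ bits take polynomial time. The bound is polynomial in $L$ and in the number, degrees and bit sizes of the polynomials.

### A.1. Proof of Lemma 3.1

On a window centered at $e>0$, we have $U_x(e)=E_j$, and $U_x$ decreases at rate at least $1/\kappa$. If $\kappa\delta\le\rho/2$, the equation $U_x=p$ has a unique solution there, within $\kappa|p-E_j|$ of $e$. Taylor's formula gives (2) on this window for $c\le1/(2\kappa)$.

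At a zero start, convexity gives $F(x)\le x\,(U(\rho)/\rho-p)$ on $[0,\rho]$. By Property II, $U(\rho;\theta)/\rho-E_1(\theta)$ is negative, and by compactness it is bounded away from zero. For small $\delta$ and $c$, this gives the last assertion, $a_1^p=0$, and (2) on $[0,\rho]$.

The pairs $(x,\theta)$ with $x$ at distance at least $\rho$ from both $a_j$ and $b_j$ form a compact set. On it, at $p=E_j$, we have $F(x)\le F(a_j)-2\gamma$ for a constant $\gamma>0$. If $\delta\bar x\le\gamma$, then $F(x)\le F(a_j^p)-\gamma$ for $|p-E_j|\le\delta$. Taking $c\le\gamma/\bar x^2$ completes (2).

Finally, $z_j\ge w_j-\rho>\rho$. The envelope theorem gives $\partial_pg_j=-z_j$, and $g_j=0$ at $p=E_j$. This proves (1). ∎

### A.2. Proof of Proposition 3.2

Fix a rational $\eta\in(0,\delta]$ for which there is no plateau. Fix an integer $n$ with
$$\frac{\bar x}{n}\le\frac\rho2,\qquad \frac{\kappa}{2n}<\eta\min\Big\{1,\frac{\rho}{\bar x^2}\Big\}.$$

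**Step 1: finitely many cells.** For each $j$, decompose $\{(p,z,g):(z,g)\in\Gamma_j(p,\eta)\}$ into cylindrical cells. The section of a cell at fixed $p$ has empty interior, since a horizontal segment would be a plateau. A nonempty section is therefore a point, a vertical segment, or the graph of a continuous function $g=\phi_p(z)$ on an interval.

Refine the decomposition of the $(p,z)$-plane according to whether $\phi_p$ is locally strictly increasing, locally constant, locally strictly decreasing, or none of these. The last case occurs at finitely many $z$ for each $p$. After refinement, every $\phi_p$ is monotone. Two points of one section then satisfy
$$z\ne z'\ \Longrightarrow\ |g-g'|>\eta(z-z')^2, \tag{3}$$
because otherwise the interval between $z$ and $z'$ would be a plateau. The cells depend only on the model.

**Step 2: boundedly many exceptions.** Let $x$ be optimal, with total load $X$. It maximizes the sum-utility among allocations of total $X$. We put the pattern with everyone in stage $0$ on the list, so assume $X>0$.

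With a zero start, we may assume that at most one load lies in $(0,\rho)$. Indeed, the joint utility of two such consumers is convex along a transfer between them. One of the two loads can thus be moved to $0$ or $\rho$ without loss.

We next use the classical duality-gap argument [7, 8]. Maximize $\sum\widehat U_i(y_i)$ subject to $\sum y_i\le X$. There is a solution $y$ of total $X$, with a multiplier $p_0\ge0$. We have $\widehat U_i(y_i)=U_i(y_i)$ unless $p_0=E_j(\theta_i)$ and $a_j<y_i<b_j$ for some $j$. Transfers among consumers of the latter kind leave at most one of them. Writing $\bar U=\max U$, we obtain
$$\sum_i\max_{v}\big(U_i(v)-p_0v\big)+p_0X=\sum_i\widehat U_i(y_i)\le\sum_iU_i(x_i)+\bar U.$$
The *regrets* $R_i=\max_v(U_i(v)-p_0v)-(U_i(x_i)-p_0x_i)$ therefore sum to at most $\bar U$.

Call $i$ *marginal* if $|E_j(\theta_i)-p_0|<\delta/2$ for some $j$, which is then unique. There is a constant $\varepsilon_0\in(0,1]$ such that $R_i<\varepsilon_0$ implies the following.

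- **(a)** If $i$ is marginal, $x_i$ is within $\delta/(2\kappa)$ of $a_j^{p_0}$ or $b_j^{p_0}$. Hence it is within $\rho/2$ of $a_j$ or $b_j$.
- **(b)** If $i$ is not marginal, $x_i$ is within $\rho/2$ of the unique maximizer of $U_i(v)-p_0v$.

Statement (a) follows from (2). Statement (b) follows by compactness when $p_0\le2(\bar U+1)/\rho$. For larger $p_0$, every load with regret below $1$ lies in $[0,\rho/2]$.

Let $Q$ contain the consumers with $R_i\ge\varepsilon_0$ and, with a zero start, the possible consumer in $(0,\rho)$. Then $|Q|\le\bar U/\varepsilon_0+1$. By (b), a nonmarginal consumer outside $Q$ is in stage $s=\#\{j:E_j(\theta_i)>p_0\}$.

The *pool* is the set of marginal consumers outside $Q$ with positive load. If it has fewer than $n+2$ members, add them to $Q$. The remaining marginal consumers are in stage $0$, and the pattern is determined.

**Step 3: exchanges.** Suppose the pool has at least $n+2$ members. They operate at interior points of differentiability, so optimality gives them a common marginal utility $p$. By (a), $|p-p_0|\le\delta/2$. Each marginal consumer outside $Q$ is thus exactly at $a_j^p$ (*low*) or at $b_j^p$ (*high*).

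Change the loads of one or two consumers. Suppose their total load changes by $t$, with $|t|\le\bar x$, and their total of $U_i(x_i)-px_i$ changes by $\Delta$. Restore the overall load by changing the loads of $n$ other pool members by $-t/n$ each. These members stay in their windows, so their total utility changes by at least $-pt-\kappa t^2/(2n)$. Optimality gives
$$\Delta\le\frac{\kappa t^2}{2n}. \tag{4}$$

Switching one consumer shows that a low consumer has $g<\rho\eta$ and a high consumer has $g>-\rho\eta$. By (1), a consumer with $|E_j-p|>\eta$ is therefore high exactly when $E_j>p$.

Group the other marginal consumers outside $Q$ by their index $j$ and by the cell containing their point $(p,z,g)$. Suppose $i$ is high and $k$ is low in the same group. Switching both gives, by (4),
$$g_k-g_i\le\eta(z_k-z_i)^2 .$$
If $g_k\ge g_i$, then (3) forces $z_k=z_i$, and hence $g_k=g_i$. In that case the exchange changes neither total load nor total utility.

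After such neutral exchanges, the high consumers of each group form an initial segment in the order of decreasing gain, with ties broken by index. High consumers are in stage $j$, and low consumers are in stage $j-1$.

**Step 4: enumeration.** The pattern is determined by which of the two cases for the pool occurs, together with:

- the set $Q$, of size at most $N=\lceil\bar U/\varepsilon_0\rceil+n+2$;
- the position of $p_0$ among the numbers $E_j(\theta_i)\pm\delta/2$;
- the position of $p$ among the numbers $E_j(\theta_i)\pm\eta$, the cell memberships at $p$, and the pairwise comparisons of gains at $p$;
- the length of the initial segment in each of the boundedly many groups.

The third item involves $O(K^2)$ semialgebraic conditions on $p$, each of bounded complexity. They divide the line into $O(K^2)$ points and intervals, which are computable in polynomial time by (F3). There are $K^{O(1)}$ combinations in all. We list those that define a pattern. ∎

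### A.3. Proof of Proposition 3.3

For $i\notin Q$ and $t\in[0,1]$, let $\xi_i(t)$ maximize $(1-t)U_i(x)-tx$ on $I_{s(i)}(\theta_i)$. The maximizer is unique, so it is continuous and semialgebraic in $(t,\theta_i)$. By (F2), it is Hölder continuous with constants depending only on the model. It moves from the right end of the stage to the left end as $t$ goes from $0$ to $1$.

Put
$$\Xi(t)=\sum_{i\notin Q}\xi_i(t),\qquad\Psi(t)=\sum_{i\notin Q}U_i(\xi_i(t)).$$
Every total compatible with the stages equals some $\Xi(t)$. By the Lagrangian inequality, $(\xi_i(t))$ is the best allocation of that total within the stages; for $t=1$ it is the only one. It therefore suffices to optimize over $t$ and the loads $y_i$ of the consumers in $Q$.

**Approximation.** Given $h>0$, we approximate $\Xi$ and $\Psi$ within $h$ by piecewise polynomials, in time polynomial in $\log(1/h)$ and the input length. The subdivision below is Yomdin's [14, Section 4.4].

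Let $\phi$ be one summand. Quantifier elimination gives a nonzero squarefree integer polynomial $P(t,u)$, of bounded degree and polynomial bit size, with $P(t,\phi(t))=0$. Let $\Sigma$ be the set of complex zeros of its leading coefficient and discriminant with respect to $u$. This set has boundedly many points.

Remove rational intervals of length $O(h')$ that extend at least $h'$ on both sides of the real part of each point of $\Sigma$. If $h'$ is a suitable constant times a fixed power of $h/K$, Hölder continuity lets us replace $\phi$ by a constant on each of them, with error at most $h/K$.

Geometric subdivision cuts the rest of $[0,1]$ into $O(\log(1/h'))$ rational intervals $H$ whose centers are at distance at least $4|H|$ from $\Sigma$. On the concentric disc of radius $3|H|$, the roots of $P(t,\cdot)$ are distinct holomorphic functions. By continuity, $\phi$ agrees with one of them on $H$. The disc is at distance at least $h'/4$ from $\Sigma$. Cauchy's root bound thus bounds this function by $2^\beta$, with $\beta$ polynomial.

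By Hermite's remainder formula, interpolation at $D$ equally spaced points of $H$ has error at most $2^{\beta+1-D}$. Errors in the sampled values are amplified by at most $2^{O(D)}$. A polynomial number of samples, computed to polynomial precision, therefore gives error at most $h/K$. Adding the summands over a common subdivision yields approximations $\widetilde\Xi$ and $\widetilde\Psi$.

**Optimization.** On each closed piece of the subdivision, maximize
$$\widetilde\Psi(t)+\sum_{i\in Q}U_i(y_i)-f_c\Big(\widetilde\Xi(t)+\sum_{i\in Q}y_i\Big)
\quad\text{s.t.}\quad\widetilde\Xi(t)+\sum_{i\in Q}y_i\le\chi+h .$$
The number of variables is bounded, so (F3) applies. If no piece is feasible, no feasible allocation follows the pattern, and we return zero.

Otherwise take the best maximizer. The best feasible allocation following the pattern, if there is one, is among its competitors. The maximizer defines an allocation that exceeds the budget by at most $2h$. Round its loads to rationals within $h$, and remove any excess.

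By Hölder continuity, the total error is at most $2^{\beta'}h^{\gamma'}$. Here $\gamma'>0$ is a constant and $\beta'$ is polynomial in the input length. Taking $\log_2(1/h)=\lceil(L+\beta')/\gamma'\rceil$ finishes the proof. ∎

### A.4. Proof of Theorem 3.4, parts 2 and 3

We reduce from the following problem. Given positive integers $m_1,\dots,m_{2n}$ with sum $C$, and an integer $B\in[0,C]$, do exactly $n$ of them sum to $B$? This problem is NP-complete. To reduce Subset Sum [15] on $n$ numbers to it, append $n$ zeros, add $1$ to every number, and add $n$ to the target.

**Construction.** Let $\eta=\eta_1/(nC)^2$, where $\eta_1$ is a small rational constant. Take an $\eta$-plateau $(j,p,\sigma,[z_0,z_0+\ell])$, and put
$$\tau=\frac{\ell\rho}{2\bar xC},\qquad\text{so that}\qquad \tau C\le\min\{\ell,\rho/2\}.$$
Choose $K=2n$ types on the plateau, with jumps $z_i=z_0+\tau m_i$ and gains satisfying $|g_i-\sigma|\le\eta\ell^2$. Write $u_i=a_j^p(\theta_i)$ and $F_i(x)=U_i(x)-px$. Set
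$$X_0=\sum_iu_i+nz_0+\tau B\ \le\ 2n\bar x .$$
We treat two instances together. The first has $\chi=X_0$ and $f_c=0$. The second has $\chi=K\bar x$ and $f_c(X)=pX^2/(2X_0)$.

Let $x$ be feasible, with value $W(x)$, and let $v=X_0-\sum x_i$. In both instances,
$$W(x)\le V_0+\sum_iF_i(x_i)-\frac{pv^2}{2X_0}, \tag{5}$$
with equality if $v=0$. In the first instance $V_0=pX_0$, and (5) holds because $0\le v\le X_0$. In the second, $V_0=pX_0/2$, and (5) is an identity.

**The gap.** Let $S$ be the set of consumers for which the second term of (2) is the larger at $x_i$. Put $e_i=x_i-u_i-z_i$ for $i\in S$, and $e_i=x_i-u_i$ otherwise. Then
$$t:=v+\sum_ie_i=(n-|S|)z_0+\tau\Big(B-\sum_{i\in S}m_i\Big).$$
The price $p$ is bounded away from zero. By the Cauchy–Schwarz inequality, $c\sum e_i^2+pv^2/(2X_0)\ge c_1t^2/n$ for a constant $c_1>0$. With $V=V_0+\sum F_i(u_i)+n\sigma$, inequalities (2) and (5) give
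$$W(x)\le V+(|S|-n)\sigma+2n\eta\ell^2-c_1t^2/n. \tag{6}$$

Let $G=c_1\tau^2/n$. By (1), $|\sigma|\le\eta(\bar x+\bar x^2)$. A sufficiently small $\eta_1$ therefore ensures
$$2n\eta\ell^2\le G/4,\qquad n|\sigma|\le c_1\rho^2/(16n).$$

Suppose the answer is no. If $|S|=n$, then $|t|\ge\tau$. If $|S|\ne n$, then $|t|\ge z_0-\tau C\ge\rho/2\ge\tau$, and $n|\sigma|\le c_1t^2/(4n)$. In both cases, (6) gives $W(x)\le V-G/2$.

Suppose the answer is yes. Give $u_i+z_i$ to the members of a solution and $u_i$ to the others. Then $v=0$ and $W\ge V-n\eta\ell^2\ge V-G/8$.

**Bit sizes.** By (F1), the plateau can be chosen as a fixed semialgebraic function of $\eta$. Likewise, $\theta_i$ can be chosen as a fixed semialgebraic function of $\eta$ and the rational number $(z_i-z_0)/\ell$. By (F2), $\ell\ge\eta^{O(1)}$, so $\log(1/G)=O(\log(nC))$.

By (F3), the data, $V$ and $G$ can be approximated in polynomial time. By Hölder continuity, rounding the data to $O(\log(nC))$ bits changes the optimum by less than $G/16$. Solving the rounded instance with $L=O(\log(nC))$ decides the question.

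The sparsification lemma [16] and the standard reduction from 3-SAT give instances in which $n$ and $\log C$ are linear in the number of variables. This yields the bound under the exponential time hypothesis.

**Decidability.** The validity of $M$ and of rational constants $\rho,\kappa,\delta,c$ is a first-order statement, so valid values can be found by enumeration. Flatness is then a first-order sentence, and (F1) applies. ∎

### A.5. Proof of Theorem 4.1

We omit the index $j$. By (1), $g=(E-p)\bar z$, where $\bar z(p,\theta)$ is smooth and equals $w$ at $p=E$.

**Part 1.** At $p=E(\theta)$ we have $g_\theta=wE'$. Where this vanishes, $g_{\theta\theta}=wE''\ne0$. By compactness, there are $c_2,\eta_2>0$ such that $\max\{|g_\theta|,|g_{\theta\theta}|\}\ge c_2$ whenever $|E-p|\le\eta_2$.

For each $p$, cell decomposition splits these types into boundedly many points and intervals. On each interval, $|g_\theta|\ge c_2$ throughout or $|g_{\theta\theta}|\ge c_2$ throughout. Hence, for $\eta\le\eta_2$, the types with $|E-p|\le\eta$ and $|g-\sigma|\le\eta\ell^2$ have total length $O(\sqrt\eta\,\ell)$.

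Since $z_\theta$ is bounded, their jumps also cover a set of length $O(\sqrt\eta\,\ell)$. For small $\eta$ this is less than $\ell$, so the model is not flat.

**Part 2.** Let $\theta_0$ be the given type and $p=E(\theta_0)$. Take an interval in $\Theta$ of small length $u$ with endpoint $\theta_0$. On it, $E-p=O(u^3)$. By Lemma 3.1, $g=O(u^3)$ and $z=w(\theta)+O(u^3)$. The jumps thus cover an interval of length $\ell\ge|w'(\theta_0)|u/2$. For any $\eta$, a small enough $u$ gives an $\eta$-plateau with $\sigma=0$.

**Part 3.** The rank is also two at some interior type. The image of $(w,E)$ therefore contains a segment $J\times\{p\}$. The corresponding types have $g=0$ and $z=w$, which gives an $\eta$-plateau for every $\eta$.

**Part 4.** Consider any smooth model with no $\eta$-plateau. Each $\Gamma(p,\eta)$ has empty interior, so $\theta\mapsto(z,g)$ has rank at most one at interior types with $|E-p|<\eta$. Since $\partial_pg=-z$, at all such points
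$$\nabla_\theta g\ \text{ and }\ \partial_p\nabla_\theta g\ \text{ are linearly dependent.} \tag{7}$$

Near $(E(\theta_0),\theta_0)$ the vector $\nabla_\theta g$ is nonzero. By (7), its direction does not depend on $p$. At $p=E(\theta)$ this is the direction of $\nabla E$. Hence $g(p,\cdot)$ is constant on the local level sets of $E$, for all $p$ in a small closed interval $P$ around $E(\theta_0)$.

In a sigmoidal model, $g(p,\theta)$ is the maximum of $U-px$ on the window of $w$. Concavity then gives
$$U(x;\theta)=\min_{p\in P}\big(g(p,\theta)+px\big)$$
for $(x,\theta)$ near $(w(\theta_0),\theta_0)$. The right side depends on $\theta$ only through $E(\theta)$. ∎

### A.6. Proof of Proposition 4.2

Shrink $\delta$ so that $|g_\theta|$ is bounded away from zero when $|E-p|\le\delta$. Choose $x$ and $p_0$ as in Step 2 of A.2, with total load $X\ge\chi_0$. If $p_0<\min E$, the relaxation is exact. All regrets then vanish, and $T(y)=p_0y$ works.

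Suppose $p_0\ge\min E$. The assumption at $\bar x$ gives a constant $\rho'>0$ such that loads above $\bar x-\rho'$ have regret bounded away from zero. By Step 2, all but boundedly many positive loads lie in $[w(\theta_i)-\rho/2,\bar x-\rho']$. Call their number $n+2$, so that $n\ge X/\bar x-O(1)$.

These consumers have a common marginal utility $p\ge0$, bounded curvature, and room to move in both directions. For large $\chi_0$, inequality (4) therefore holds, possibly with a larger constant $\kappa'$, for changes to any one or two consumers. With $F_i(y)=U_i(y)-py$, this gives
$$F_i(y)-F_i(x_i)\le\kappa'(y-x_i)^2/(2n)\qquad\text{for all $i$ and $y$.} \tag{8}$$

From now on, define regret and marginality at the price $p$. By (a) and (b), a load of small regret satisfies one of two alternatives:

- it lies in $[0,\rho/2]$, and $E(\theta_i)<p+\delta/2$;
- it lies in $I_1(\theta_i)$, and $E(\theta_i)>p-\delta/2$.

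By (8), every $x_i$ has regret $O(1/n)$. In the first alternative, Lemma 3.1 and (8) with $y=0$ force $x_i=0$. In the second, concavity and (8) show that $x_i$ maximizes $F_i$ on $I_1$.

Since $E$ is monotone, the marginal types form an interval. On it, $|g_k-g_i|\ge c_3|z_k-z_i|$ for a constant $c_3>0$. For large $n$, inequality (4) then gives $g_k\le g_i$ whenever $k$ is low and $i$ is high. It also gives $g_k\le O(1/n)$ and $g_i\ge-O(1/n)$. We can therefore choose $\sigma$, with $|\sigma|=O(1/n)$, weakly above all low gains and weakly below all high gains. Take $\sigma=0$ if nobody is marginal. Otherwise $p$ is bounded away from zero, so both rates of $T$ are positive.

A best response to $T$ has regret at most $|\sigma|$, so it satisfies one of the two alternatives. In the first it is $0$, because $|\sigma|/\rho<c$. In the second it maximizes $F_i$ on $I_1$, where $T(y)=py+\sigma$. A nonmarginal consumer has only one alternative and chooses $x_i$. A marginal consumer compares $0$ with $g_i-\sigma$, and $x_i$ is a best response by the choice of $\sigma$. ∎
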